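# Same Labels, Any Student: Exact Consensus in Federated Learning from Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with consensus-oriented generation (FedCOG) counters data heterogeneity by having each client distill the global model on generated inputs. Every generated label comes from the global model, so this appears to be only a way of holding clients near it. We ask where the choice of inputs can actually take local training. For fully connected tanh networks of any depth with $P$ parameters, we prove that $P+1$ inputs and a sufficiently large distillation weight give nearly complete control. 1) A generic network that lowers a client's loss, and agrees with the global model at a single input, can be made the unique global minimizer of the local objective, up to symmetry. 2) For generic bias-free networks and data, any prescribed number $\tau\ge2$ of local steps can be made to end exactly at any prescribed parameter. Heterogeneous clients can therefore reach exact consensus in one round. Both results follow from a rigidity property: an arbitrarily small piece of the set where two generic networks agree is fitted by no third network. Our constructions use knowledge of the target, so they describe the power of generated data rather than a training method.

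## 1 Introduction

In federated learning (FL), clients train a shared model on private data and a server averages the results (McMahan et al., 2017). When the data are heterogeneous, the local models drift apart. The usual remedies add a proximal term or correct the local gradients (Li et al., 2020; Karimireddy et al., 2020).

FedCOG (Ye et al., 2024) acts on the data instead. Each client synthesizes inputs, labels them with the soft predictions of the global model, and adds a distillation loss on them. The gradient of this loss vanishes at the global model whatever the inputs are. Generated data thus leave the dissimilarity of the clients' gradients at that point unchanged, and the rate proved by Ye et al. is that of FedAvg.

In this paper, we ask what the best possible generator could do: **can data labelled by the global model make all clients return exactly the same new model, and which models can that be?**

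For linear classifiers there is a real obstruction. Clients that train to convergence cannot all stop at the centralized optimum unless it is already stationary for each of them. We show that one hidden layer removes this obstruction. Where FedCOG seeks inputs on which two models disagree, we use inputs on which they agree. The global model's labels on these inputs are also the labels of the second model. The difficulty is to prove that no other network fits them.

Our contributions are the following.

- We prove that a small piece of the agreement set of two generic deep networks determines both networks, and that $P+1$ of its points suffice.
- We determine, for generic agreeing pairs and apart from ties in the loss, which targets can be the global minimizer of the FedCOG objective. They are exactly the targets that lower the client's loss.
- We prove that the iterates of local training can be steered exactly to an arbitrary target, which gives consensus in one round.

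## 2 Related Work

**Generated Data in FL.** Synthetic samples have been used to carry model updates (Goetz & Tewari, 2020) and to regularize local training (Zhu et al., 2021; Ye et al., 2024). We keep the objective and update rule of Ye et al. and study their possible outcomes over all choices of inputs.

**Steering a Learner through Data.** Machine teaching (Liu & Zhu, 2016), dataset distillation (Wang et al., 2018) and model-targeted poisoning (Suya et al., 2021; Koh et al., 2022) design data that induce a chosen model. The closest formulation is that of Lu et al. (2023), who call a target reachable if added data make it a stationary point. They obtain explicit thresholds for linear models, which give necessary conditions for networks. We borrow from this literature the idea of cancelling the gradient at the target. In our setting a different network dictates every label, and we obtain unique global minimizers of a nonconvex objective as well as exact iterates.

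**Identifiability of Networks.** A nondegenerate tanh network is determined by its function up to permutations and sign changes (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021). Grohs & Trödler (2026) study full rank and sampling for these networks, including identification from $2P+1$ generic points of an open set. These results do not apply to an agreement set, which has measure zero, depends on the networks, and by construction fails to tell two of them apart. We show that this is its only failure.

Our main tool is the theorem of Ax (1971), which Marcotte & Bruna (2026) have used for interpolation by attention networks. Our passage to finitely many samples follows the dimension count of Sontag (2002).

## 3 Problem Formulation

Consider $C\ge2$ classes and put $n=C-1$. A network with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$ computes

$$h^0=x\in\mathbb R^d,\qquad y^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\tanh y^\ell,\qquad f_\theta(x)=y^{L+1}\in\mathbb R^n .$$

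Its prediction is $p_\theta(x)=\operatorname{softmax}(f_\theta(x),0)$. Either all biases are trainable, or all are zero and the network is *bias-free*. In both cases $\theta\in\mathbb R^P$ lists the trainable parameters. Permuting hidden neurons and flipping their signs preserves $f_\theta$. We write $[\theta]$ for the finite orbit of $\theta$ under these symmetries.

Let $\theta_0$ be the global model. The distillation loss on generated inputs $X=(x_1,\dots,x_N)$ is

$$Q(\theta;X)=\frac1N\sum_{i=1}^N \mathrm{KL}\big(p_{\theta_0}(x_i)\,\|\,p_\theta(x_i)\big).$$

Client $k$ has task loss $F_k$, and the centralized objective is $\sum_k\omega_kF_k$ with weights $\omega_k>0$. The local objective of FedCOG is

$$\Phi_k(\theta)=F_k(\theta)+\lambda Q(\theta;X_k).\tag{1}$$

Omitting the client index, local training starts at $\theta^{(0)}=\theta_0$ and takes the steps

$$\theta^{(r+1)}=\theta^{(r)}-\eta\big(\nabla F^{(r)}(\theta^{(r)})+\lambda\nabla Q(\theta^{(r)};X)\big),\qquad r=0,\dots,\tau-1.\tag{2}$$

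Here $\eta>0$, and $F^{(r)}$ is the full task loss or the loss on a minibatch fixed in advance. Gradients are taken in $\theta$. The generator controls only $X$.

## 4 Methodology

Our construction first samples inputs on which the global model agrees with a *companion* model $\theta_1$. It then adjusts them slightly for each client.

### 4.1 Agreement Dataset Generation

Write $f_a=f_{\theta_a}$ and $g=f_1-f_0$. Near a point where $g=0$ and $Dg$ has rank $n$, the agreement set $\{g=0\}$ is a manifold of dimension $d-n$. We draw $P+1$ independent points from a density on a small piece of it and call the result $X^\circ$.

To control the minimizer of (1), the companion is the target $\theta_*$. To control the iterates (2), it is the first iterate $\theta_0-\eta\nabla F^{(0)}(\theta_0)$. This iterate does not depend on $X$, because $\nabla Q(\theta_0;X)=0$.

### 4.2 Client-Specific Adjustment

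On $X^\circ$ the distillation gradient vanishes at the companion. We show that moving the inputs slightly off the agreement set produces any small gradient there. For (1), we choose $X$ near $X^\circ$ so that

$$\nabla Q(\theta_*;X)=-\nabla F(\theta_*)/\lambda.\tag{3}$$

For (2), we solve the update equations for $X$ and the intermediate iterates together, with the last iterate fixed at $\theta_*$.

### 4.3 Discussions

**What the labels certify.** Every label is the exact prediction of the global model, and all inputs can lie arbitrarily close to one point. Checking the labels therefore says little about the model that training will produce. This matters whenever the inputs come from an untrusted generator.

**Limitations.** The generator must know the target, and we do not bound how large $\lambda$ must be. We do not claim that small gradient steps from $\theta_0$ find the global minimizer of (1). Our construction for (2) is exact but ill-conditioned: the iterates stay near the companion and jump at the last step. The proofs do not cover ReLU networks.

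## 5 Theoretical Analysis

We make one assumption on the architecture throughout.

**Assumption 5.1 (Size).** The input dimension is at least $C+1$, and every hidden width is at least $2C-1$.

For a pair $(\theta_0,\theta_1)$, let $y(x)\in\mathbb R^M$ list the hidden preactivations of both networks, so $M=2\sum_\ell m_\ell$.

**Definition 5.2 (Regular Agreement).** The pair *agrees regularly at* $\bar x$ if:

- **(R1)** $g(\bar x)=0$;
- **(R2)** for every nonzero $q\in\mathbb Q^M$, the Jacobian of $x\mapsto(g(x),\,q\cdot y(x))$ at $\bar x$ has rank $n+1$;
- **(R3)** in both networks, $W^2,\dots,W^{L+1}$ have no zero column, and all $n\times n$ minors of $W^{L+1}$ are nonzero.

Generically, this asks for nothing beyond agreement at one input. Below, "almost every" refers to Lebesgue measure.

**Lemma 5.3 (Genericity).**

1. Almost every bias-free pair agrees regularly at $0$.
2. For almost every pair with biases, the points of regular agreement are dense in the (possibly empty) set $\{g=0\}$.
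3. Let $F^{(0)}$ be the mean cross-entropy of a bias-free network on at least $C$ examples with any fixed labels. For almost every choice of $\theta_0$, $\eta$ and the inputs of these examples, $\theta_0$ and $\theta_0-\eta\nabla F^{(0)}(\theta_0)$ agree regularly at $0$.

The next result is the core of the paper.

**Theorem 5.4 (Rigidity of agreement sets).** Let $(\theta_0,\theta_1)$ agree regularly at $\bar x$, and let $U$ be an open neighborhood of $\bar x$. There is $X^\circ\in U^{P+1}$ such that:

1. $Q(\theta;X^\circ)=0$ if and only if $\theta\in[\theta_0]\cup[\theta_1]$;
2. $\nabla^2Q(\theta_1;X^\circ)$ is positive definite;
3. the map $X\mapsto\nabla Q(\theta_1;X)\in\mathbb R^P$ has surjective derivative at $X^\circ$.

Almost every tuple in a sufficiently small piece of the agreement set around $\bar x$ has these properties.

Part 1 ranges over all $\theta\in\mathbb R^P$, including degenerate networks and networks that mix neurons of the two models. The proof is in Appendix A.2. The generated data thus offer the client exactly two models, and its own loss chooses between them.

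**Theorem 5.5 (Control of the minimizer).** Let $(\theta_0,\theta_*)$ agree regularly at $\bar x$, and take $X^\circ$ from Theorem 5.4. Let $F$ be $C^2$, invariant under the network symmetries, and have bounded sublevel sets. If

$$F(\theta_*)<F(\theta_0),$$

then for all sufficiently large $\lambda$:

1. there is $X=X^\circ+O(1/\lambda)$ for which the set of global minimizers of $F+\lambda Q(\cdot\,;X)$ is exactly $[\theta_*]$;
2. every global minimizer of $F+\lambda Q(\cdot\,;X^\circ)$ is within $O(1/\lambda)$ of $[\theta_*]$.

Cross-entropy with weight decay meets the smoothness, invariance and boundedness conditions for every dataset. In part 2, $X^\circ$ depends only on the two models, so all clients can share it, as they do in the analysis of Ye et al. The proof is in Appendix A.3.

With finitely many steps, the target need not be generic or improve the loss.

**Theorem 5.6 (Control of the iterates).** Let $\tau\ge2$, and let $F^{(0)},\dots,F^{(\tau-1)}$ be $C^2$. Suppose $\theta_0$ and $\theta_0-\eta\nabla F^{(0)}(\theta_0)$ agree regularly at $\bar x$, and let $U$ be an open neighborhood of $\bar x$. For **every** $\theta_*\in\mathbb R^P$ and all sufficiently large $\lambda$, there is $X\in U^{P+1}$ for which (2) gives $\theta^{(\tau)}=\theta_*$.

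The proof is in Appendix A.4. Applying the two theorems to each of finitely many clients, together with Lemma 5.3, answers our question.

**Corollary 5.7 (Exact consensus in one round).**

1. For almost every pair $(\theta_0,\theta_*)$ that agrees at some input, the following holds. If the losses $F_k$ are as in Theorem 5.5 and $\theta_*$ lowers each of them, then for all large $\lambda$ there are datasets $X_k$ for which every $\Phi_k$ has minimizer set $[\theta_*]$.
2. Consider bias-free networks trained by cross-entropy, with first minibatches of size at least $C$. For almost every choice of $\theta_0$, $\eta$ and the real inputs, the following holds. For every $\theta_*$, every $\tau\ge2$ and all large $\lambda$, there are datasets $X_k$ with which every client returns exactly $\theta_*$.

Each $X_k$ has $P+1$ inputs. In part 1, clients that pick a minimizer by a common rule upload the same parameters. In part 2, the target can be the output of centralized training, however the labels are distributed among the clients.

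Finally, the improvement, the agreement and the hidden layer are each needed for control of the minimizer; see Appendix A.6.

**Proposition 5.8 (Obstructions).** The following hold for every $N$ and every $\lambda>0$.

1. If $\theta_*$ minimizes $F+\lambda Q(\cdot\,;X)$, then $F(\theta_*)\le F(\theta_0)$.
2. Suppose $f_{\theta_*}\ne f_0$ throughout a compact set $\mathcal X$. There is $c=c(\theta_0,\theta_*,\mathcal X)>0$ such that inputs from $\mathcal X$ can make $\theta_*$ a minimizer only if $F(\theta_0)-F(\theta_*)\ge c\|\nabla F(\theta_*)\|$.
3. Suppose instead that $f_\theta$ is linear in $\theta$. If $\theta_*$ is stationary for $\sum_k\omega_kF_k$ and for every $\Phi_k$, then $\nabla F_k(\theta_*)=0$ for every $k$.

## 6 Conclusion and Future Works

For deep tanh networks, requiring that generated data carry the global model's labels places almost no restriction on what they can teach. The choice of inputs alone can bring heterogeneous clients to exact consensus at a prescribed model. It remains open to bound $\lambda$, to reach distant targets by stable small-step training, and to treat ReLU networks.

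## A Appendix

### A.1 Preliminaries

**Fact 1 (Ax, 1971, Theorem 3).** Let $Z\subset\mathbb R^d$ be a connected real-analytic submanifold covered by one chart. Let $w=(w_1,\dots,w_S)$ be analytic functions on $Z$, no nontrivial rational combination of which is constant. If $\rho$ is the generic rank of $Dw$, then $\operatorname{trdeg}_{\mathbb R}\mathbb R(w,e^{2w})\ge S+\rho$.

A function algebraic over a field has its differential in the span of that field's differentials. Adjoining the coordinates of $x$ therefore adds at least $\dim Z-\rho$ to the transcendence degree, so

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,w,e^{2w})\ge S+\dim Z.\tag{4}$$

**Fact 2 (Sussmann, 1992, Lemma 1).** If $\varphi_1,\dots,\varphi_j$ are nonconstant affine functions on a Euclidean space, no two equal up to sign, then $1,\tanh\varphi_1,\dots,\tanh\varphi_j$ are linearly independent.

We use the following consequence, which we call *matching*. Suppose

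$$W\tanh(Bv+\gamma)+b=W'\tanh(\pi v)+b'\quad\text{for all }v,$$

where $B$ has $m$ rows, $\pi$ selects $m$ distinct coordinates, and $W'$ has no zero column. By Fact 2, each selected coordinate occurs up to sign among the $m$ entries of $Bv+\gamma$. After permuting and flipping these entries, and the columns of $W$ with them, we have $Bv+\gamma=\pi v$. Fact 2 then gives $W=W'$ and $b=b'$.

**Fact 3.** The zeros of a nonzero analytic function $e$ on a connected analytic manifold lie in countably many connected analytic hypersurfaces. In particular, they form a null set. Indeed, in a chart, each zero lies in some set $\{\partial^\alpha e=0,\ \nabla\partial^\alpha e\ne0\}$.

### A.2 Proof of Theorem 5.4

Let $Z\subset U$ be a connected coordinate neighborhood of $\bar x$ in $\{g=0\}$ on which $Dg$ has rank $n$. Then $\dim Z=d-n$. All functions of $x$ are restricted to $Z$. By (R2), no nontrivial rational combination of the entries of $y$ is constant. A subscript $a\in\{0,1\}$ refers to the network $\theta_a$.

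**Step 1: The neurons satisfy no unexpected relations.**

Fix any parameter $\theta=(W^\ell,b^\ell)_\ell$, with hidden preactivations $z^1,\dots,z^L$. Go through their entries in layer order. Keep an entry if it is not a constant plus a rational combination of $y$ and the entries already kept. Let $u$ list the kept entries, and put $w=(y,u):Z\to\mathbb R^S$. Then $w$ satisfies the hypothesis of Fact 1, and

$$z^\ell=B^\ell w+\gamma^\ell\quad\text{on }Z,\tag{5}$$

where $B^\ell$ is rational, $\gamma^\ell$ is real, and $B^\ell$ uses no entry of $u$ from a layer after $\ell$.

Put $m=m_L$, $A_a=W_a^{L+1}$ and $c_a=b_a^{L+1}$. Let $\pi_a:\mathbb R^S\to\mathbb R^m$ select the coordinates occupied by $y_a^L$. Define

$$\mathcal A=\{t\in\mathbb R^S:A_0\pi_0t+c_0=A_1\pi_1t+c_1\},\qquad \mathcal Y=\{v\in\mathbb R^S:\tanh v\in\mathcal A\}.$$

The affine space $\mathcal A$ has dimension $S-n$, and $w(Z)\subset\mathcal Y$. We prove two claims.

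**(I)** *A polynomial that vanishes at $(x,\tanh w(x))$ for all $x\in Z$ vanishes on $\mathbb R^d\times\mathcal A$.*

We have $e^{2w_i}=(1+\tanh w_i)/(1-\tanh w_i)$. Hence $\tanh(\alpha\cdot w+\gamma)$ is algebraic over $\mathbb R(\tanh w)$ whenever $\alpha$ is rational and $\gamma$ is real. Each $w_i$ is a preactivation, so it is affine in $x$ or in the activations of the preceding layer. By (5), it is algebraic over $\mathbb R(x,\tanh w)$.

Now (4) shows that this field has transcendence degree at least $S+d-n$. The field is generated by $d+S-n$ affine coordinates on $\mathbb R^d\times\mathcal A$, evaluated at $(x,\tanh w)$. These generators must be algebraically independent, which proves (I).

**(II)** *Let $G(v)=\beta_0+\sum_j\beta_j\tanh(\alpha_j\cdot v+\gamma_j)$ be a finite sum with rational vectors $\alpha_j$. If $G$ vanishes on $w(Z)$, then it vanishes on $\mathcal Y$.*

The function $\tilde G=G\circ\operatorname{artanh}$ is analytic on the convex set $\mathcal A\cap(-1,1)^S$, and it is algebraic over the rational functions on $\mathcal A$. Suppose $\tilde G\not\equiv0$. Its minimal polynomial gives an identity $\sum_iR_i\tilde G^{\,i}=0$, with polynomials $R_i$ on $\mathcal A$ and $R_0\ne0$. Then $R_0$ vanishes on $\tanh w(Z)$, contrary to (I).

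**Step 2: Infinitesimal rigidity.**

Let $J(x)=\partial_\theta f_\theta(x)|_{\theta=\theta_1}$. We show that $J(x)V=0$ on $Z$ implies $V=0$.

Write $V=(\dot W^\ell,\dot b^\ell)_\ell$. The derivatives of the preactivations in direction $V$ satisfy $\dot y^1=\dot W^1x+\dot b^1$ and

$$\dot y^{\ell+1}=\dot W^{\ell+1}h_1^\ell+\dot b^{\ell+1}+\sum_i(W_1^{\ell+1})_{:,i}\,\big(1-(h^\ell_{1,i})^2\big)\,\dot y_i^\ell.\tag{6}$$

Thus $\dot y^\ell$ is a polynomial in $x,h_1^1,\dots,h_1^{\ell-1}$. Since $A_0$ has rank $n$, the space $\mathcal A$ projects onto the coordinates belonging to $\theta_1$. By (I), $\dot y^{L+1}=JV$ is the zero polynomial.

Suppose $\dot y^{\ell+1}$ is the zero polynomial. The coefficient of $(h^\ell_{1,i})^2$ in (6) is $-(W_1^{\ell+1})_{:,i}\,\dot y_i^\ell$, so (R3) gives $\dot y^\ell=0$. Then (6) gives $\dot W^{\ell+1}=0$ and $\dot b^{\ell+1}=0$. Descending to the first layer yields $V=0$.

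**Step 3: The last hidden layer of a fitting network.**

In Steps 3 and 4, assume $f_\theta=f_0$ on $Z$. Put $\phi_a(s)=A_a\tanh s+c_a$. By (II),

$$W^{L+1}\tanh(B^Lv+\gamma^L)+b^{L+1}=\phi_0(\pi_0v)=\phi_1(\pi_1v)\qquad(v\in\mathcal Y).\tag{7}$$

We first choose a convenient common output. The maps $\phi_a$ are submersions, so their ranges are open, and the ranges intersect by (R1). For $\zeta\in\mathbb R^n$ and $I\subset\{1,\dots,m\}$ with $|I|=n$, let $t^{a,I}$ solve $A_at+c_a=\zeta$ with $t_i=1$ for $i\notin I$. By (R3), its $I$-coordinates form an invertible affine function of $\zeta$. We can therefore fix $\zeta$ in both ranges so that none of these coordinates is $\pm1$, for any $a$ and $I$.

**(III)** *For each $a$ and each $n$-dimensional subspace $E\subset\mathbb R^m$, there is $s$ with $\phi_a(s)=\zeta$ and $D\phi_a(s)|_E$ invertible.*

Let the columns of $H$ be a basis of $E$. By the Cauchy–Binet formula,

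$$\det\big(A_a\operatorname{diag}(1-t_i^2)H\big)=\sum_{|I|=n}\det (A_a)_{:,I}\,\det H_{I,:}\prod_{i\in I}(1-t_i^2).$$

Choose $I$ with $\det H_{I,:}\ne0$. At $t^{a,I}$ only the term $I$ survives, and it is nonzero. So this polynomial is not identically zero on the affine space $\{A_at+c_a=\zeta\}$. That space meets $(-1,1)^m$ in a nonempty relatively open set, which must contain a point $t$ where the polynomial is nonzero. Taking $s=\operatorname{artanh}t$ proves (III).

Now let $\mathcal N=\ker B^L$, which has codimension at most $m$. Since $\mathcal N\subset\pi_0^{-1}(\pi_0\mathcal N)\cap\pi_1^{-1}(\pi_1\mathcal N)$, comparing codimensions gives

$$\dim\pi_0\mathcal N+\dim\pi_1\mathcal N\ge m\ge2n+1.$$

Choose $a'$ with $\dim\pi_{a'}\mathcal N\ge n+1$, and let $a=1-a'$. We claim that $\pi_a\mathcal N=0$.

Suppose not. Apply (III) to a subspace containing a nonzero vector of $\pi_a\mathcal N$. This gives $s_a\in\phi_a^{-1}(\zeta)$ such that some coordinate $\chi$ of $T_a=D\phi_a(s_a)\pi_a$ is nonzero on $\mathcal N$. The space $\pi_{a'}(\mathcal N\cap\ker\chi)$ has dimension at least $n$. By (III) again, there is $s_{a'}\in\phi_{a'}^{-1}(\zeta)$ such that $T_{a'}=D\phi_{a'}(s_{a'})\pi_{a'}$ maps $\mathcal N\cap\ker\chi$ onto $\mathbb R^n$.

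Hence $(T_0,T_1):\mathcal N\to\mathbb R^{2n}$ has rank at least $n+1$. Its image meets the $n$-dimensional diagonal nontrivially, so some $\xi\in\mathcal N$ satisfies $T_0\xi=T_1\xi\ne0$. Take $v$ with $\pi_0v=s_0$ and $\pi_1v=s_1$. Then $v\in\mathcal Y$, and $\xi$ is tangent to $\mathcal Y$ at $v$. Differentiating (7) along $\xi$ gives $0=T_0\xi$, a contradiction.

Thus $\ker B^L\subset\ker\pi_a$. The two kernels are equal by dimension, so $B^L=B'\pi_a$ for a square matrix $B'$. By (7),

$$W^{L+1}\tanh(B's+\gamma^L)+b^{L+1}=\phi_a(s)$$

on the nonempty open set $\phi_a^{-1}(\operatorname{range}\phi_{a'})$, and hence on $\mathbb R^m$ by analyticity. By matching, after a symmetry of $\theta$ we have $z^L=y_a^L$ on $Z$, and the output layers of $\theta$ and $\theta_a$ coincide.

**Step 4: The earlier layers.**

We first show, by induction on $\ell$, that $B^\ell$ uses no entry of $y$ from a layer after $\ell$. For $j\ge0$, let $K_j$ be the field generated over $\mathbb R$ by $x$, $\tanh u$, and the activations $h_0^i,h_1^i$ with $i\le j$. If the statement holds below $\ell$, then the entries of $z^1,\dots,z^\ell$ are algebraic over $K_{\ell-1}$.

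Suppose the highest layer of $y$ used by some row of $B^\ell$ is $j>\ell$. Let $\psi$ be the contribution of $y_0^j,y_1^j$ to that row of (5). Every other term in the row is algebraic over $K_{j-2}$, and hence so is $\psi$. But $\psi$ is nonconstant by (R2), and it is affine in $(h_0^{j-1},h_1^{j-1})$. Since $j-1<L$, these activations are algebraically independent over $K_{j-2}$ by (I). This is a contradiction.

Now suppose $z^{\ell+1}=y_a^{\ell+1}$ on $Z$, where $1\le\ell<L$. This reads

$$W^{\ell+1}\tanh(B^\ell w+\gamma^\ell)+b^{\ell+1}=W_a^{\ell+1}\tanh y_a^\ell+b_a^{\ell+1}.$$

By (II), this identity in $w$ holds on $\mathcal Y$. It involves none of the coordinates $y_0^L,y_1^L$, which are the only ones that $\mathcal Y$ constrains. It therefore holds on $\mathbb R^S$. By matching, after a symmetry in layer $\ell$ we have $z^\ell=y_a^\ell$ on $Z$, and the parameters of layer $\ell+1$ coincide.

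Descending, we reach $z^1=y_a^1$ on $Z$. By (I), this affine identity in $x$ holds on $\mathbb R^d$. Hence $\theta\in[\theta_a]$.

**Step 5: Finitely many inputs.**

Let $\Omega=\mathbb R^P\setminus([\theta_0]\cup[\theta_1])$ and $e(\theta,x)=\|f_\theta(x)-f_0(x)\|^2$. By Steps 3 and 4 and Fact 3, each $\theta\in\Omega$ has $e(\theta,x)\ne0$ for almost every $x\in Z$.

Suppose the parameters in $\Omega$ that fit $x_1,\dots,x_j$ are covered by countably many connected analytic submanifolds of $\Omega$, each of dimension at most $P-j$. This is true for $j=0$. Pick one point in each submanifold. For almost every $x_{j+1}$, the function $e(\cdot,x_{j+1})$ is nonzero at all the picked points. Fact 3 then gives the same statement for $j+1$. After $P+1$ inputs no parameter in $\Omega$ remains, which proves part 1.

Similarly, if $\bigcap_{i\le j}\ker J(x_i)\ne0$, then Step 2 and Fact 3 show that almost every next input lowers its dimension. So for almost every $X^\circ$, the matrices $J_i=J(x_i)$ have no common nonzero kernel vector.

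Let $\sigma(f)$ denote the first $n$ entries of $\operatorname{softmax}(f,0)$. Its Jacobian is symmetric positive definite, and

$$\nabla Q(\theta;X)=\frac1N\sum_i\partial_\theta f_\theta(x_i)^\top\big(\sigma(f_\theta(x_i))-\sigma(f_0(x_i))\big).\tag{8}$$

At $(\theta_1,X^\circ)$ every difference in (8) vanishes. With $\Sigma_i=D\sigma(f_0(x_i))$, the derivatives there are

$$\nabla^2Q=\frac1N\sum_iJ_i^\top\Sigma_iJ_i,\qquad D_X\nabla Q\,[\xi_1,\dots,\xi_N]=\frac1N\sum_iJ_i^\top\Sigma_i\,Dg(x_i)\,\xi_i .$$

The first is positive definite. The second is surjective, because each $\Sigma_iDg(x_i)$ maps onto $\mathbb R^n$ and the ranges of the $J_i^\top$ span $\mathbb R^P$. This proves parts 2 and 3. ∎

### A.3 Proof of Theorem 5.5

By Theorem 5.4(3) and the implicit function theorem, (3) has a solution $X^\lambda=X^\circ+O(1/\lambda)$. The smooth function $Q(\theta_*;\cdot)$ is nonnegative and vanishes at $X^\circ$, so $\lambda Q(\theta_*;X^\lambda)=O(1/\lambda)$. Let $X$ be either $X^\circ$ or $X^\lambda$, and put $\Phi=F+\lambda Q(\cdot\,;X)$. This function is invariant under the network symmetries.

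**Near the target.** By Theorem 5.4(2), there are an open ball $\mathcal B$ around $\theta_*$ and $\mu>0$ such that $\nabla^2Q(\cdot\,;X)\succeq\mu I$ on $\mathcal B$ for all large $\lambda$. Since $\nabla^2F$ is bounded on $\mathcal B$, the function $\Phi$ is strongly convex there for large $\lambda$.

**Away from the target.** Put $\delta=(F(\theta_0)-F(\theta_*))/2$. Remove all symmetric copies of $\mathcal B$ from $\{F\le F(\theta_*)+\delta\}$. The remaining set is compact and misses $[\theta_0]\cup[\theta_*]$. By Theorem 5.4(1) and continuity, $Q(\cdot\,;X)$ has a positive lower bound on it, uniformly for large $\lambda$. Consequently, for large $\lambda$ and all $\theta$ outside the copies of $\mathcal B$,

$$\Phi(\theta)>F(\theta_*)+\delta>\Phi(\theta_*).$$

**Conclusion.** For $X=X^\lambda$, the point $\theta_*$ is stationary by (3), so it is the unique minimizer in $\mathcal B$. This proves part 1. For $X=X^\circ$, a global minimizer $\theta\in\mathcal B$ satisfies

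$$\tfrac{\lambda\mu}{2}\|\theta-\theta_*\|^2\le\lambda Q(\theta;X^\circ)\le F(\theta_*)-F(\theta)\le\Big(\sup_{\mathcal B}\|\nabla F\|\Big)\|\theta-\theta_*\|,$$

which proves part 2. ∎

### A.4 Proof of Theorem 5.6

For every $X$, the first iterate is $\theta_1=\theta_0-\eta\nabla F^{(0)}(\theta_0)$. Take $X^\circ$ from Theorem 5.4 for this companion. Fix $\theta^{(1)}=\theta_1$ and $\theta^{(\tau)}=\theta_*$, and put $\varepsilon=1/\lambda$. The remaining steps of (2) are equivalent to

$$\nabla Q(\theta^{(r)};X)+\varepsilon\Big(\nabla F^{(r)}(\theta^{(r)})+\frac{\theta^{(r+1)}-\theta^{(r)}}{\eta}\Big)=0,\qquad r=1,\dots,\tau-1.$$

Regard these as $C^1$ equations in the unknowns $X,\theta^{(2)},\dots,\theta^{(\tau-1)}$. At $\varepsilon=0$, they are solved by $X=X^\circ$ with all unknown iterates equal to $\theta_1$.

At this solution, the derivative in the unknowns is block triangular. Equation $1$ depends only on $X$, and its derivative is surjective by Theorem 5.4(3). Each equation $r\ge2$ depends only on $X$ and $\theta^{(r)}$, and its derivative in $\theta^{(r)}$ is invertible by Theorem 5.4(2). The whole derivative is therefore surjective. The implicit function theorem gives a solution with $X\in U^{P+1}$ for all small $\varepsilon>0$. ∎

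### A.5 Proof of Lemma 5.3

For nonzero $q\in\mathbb Q^M$, let $\Delta_q$ be the sum of the squared maximal minors of the Jacobian in (R2). It is analytic in the parameters and in $x$. There are countably many $q$, so by Fact 3 the main task is to find one point with $\Delta_q\ne0$ for each $q$. Write $q=(q_a^\ell)$ by network and layer. Condition (R3) holds almost everywhere in all three parts; in part 3, this follows by setting $\eta=0$ and using analyticity.

**Part 1.** With zero biases we have $g(0)=0$ and

$$D(q\cdot y)(0)=\sum_{a,\ell}(q_a^\ell)^\top W_a^\ell\cdots W_a^1 .$$

The summands have different multidegrees in the weight matrices, so this is a nonzero polynomial. Choose hidden weights for which it is nonzero and $W_1^L\cdots W_1^1$ has rank at least $n+1$. Set $W_0^{L+1}=0$. We can then choose $W_1^{L+1}$ so that the $n$ rows of $Dg(0)$, together with $D(q\cdot y)(0)$, are independent. Hence $\Delta_q\ne0$.

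**Part 2.** The functions $\Delta_q$ do not depend on the output biases, and they are not identically zero by part 1. For almost every choice of the other parameters, the set $\mathcal E$ of inputs at which (R2) fails is therefore null.

Write $g=\tilde g-c$, where $c=b_0^{L+1}-b_1^{L+1}$. By Sard's theorem, almost every $c$ is a regular value of $\tilde g$. By the coarea formula, $\mathcal E\cap\tilde g^{-1}(c)$ has zero $(d-n)$-dimensional measure for almost every $c$. For such $c$, the points satisfying (R2) are dense in $\{g=0\}$. The exceptional set of parameters is built from projections of Borel sets and so is measurable. Fubini's theorem completes the proof.

**Part 3.** Let $R\ge n+1$ be the number of examples. Now $\Delta_q$ at $x=0$ is analytic in $\theta_0$, $\eta$ and the inputs. In $\theta_0$, take $W^1=\kappa e_d^\top$, where $\kappa$ has distinct positive entries, and take the later weights generic. Let input $i$ be $e_i+s_ie_d$ for $i\le n+1$, and zero otherwise. Here $e_i$ are the coordinate vectors, and $d\ge n+2$.

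Let $\beta_i(s)$ be the gradient of the loss of example $i$ with respect to $y^1$, evaluated at $y^1=s\kappa$. As $s\to\infty$,

$$\beta_{ij}(s)=\operatorname{sech}^2(\kappa_js)\,(\rho_{ij}+o(1)),$$

where $\rho_i$ is the gradient of that loss with respect to $h^1$ at $h^1=\mathbf 1$. As a function of the later weights, $\rho_i$ has lowest-order term $(W^{L+1}\cdots W^2)^\top(\mathbf 1/C-o_i)$, where $o_i$ consists of the first $n$ entries of the one-hot label. Since $\mathbf 1/C-o_i\ne0$, every $\rho_{ij}$ is nonzero for generic weights. The coordinates of $\beta_i$ thus decay at distinct rates, so the values of $\beta_i$ span $\mathbb R^{m_1}$.

Using the weights of $\theta_0$, put $\nu_a=\sum_\ell(q_a^\ell)^\top W^\ell\cdots W^2$, with an empty product for $\ell=1$. Let $T$ stack $W^{L+1}\cdots W^2$ above the row $\nu_1$. For $i\le n+1$, we have $W_0^1e_i=0$ and $W_1^1e_i=-(\eta/R)\beta_i(s_i)$. Column $i$ of the Jacobian in (R2) is therefore

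$$-\frac{\eta}{R}\big(T+O(\eta)\big)\beta_i(s_i).$$

If $q_1\ne0$, then $T$ has rank $n+1$ for generic weights, by the argument of part 1. Choose $s_1,\dots,s_{n+1}$ successively so that the vectors $T\beta_i(s_i)$ are independent. Then $\Delta_q\ne0$ for small $\eta>0$.

If $q_1=0$, the last row of the Jacobian is $(\nu_0\kappa)e_d^\top$, which is nonzero for generic $\kappa$ and later weights. The same successive choice makes the upper left $n\times n$ block invertible for small $\eta>0$. Again $\Delta_q\ne0$. ∎

### A.6 Proof of Proposition 5.8

Comparing a minimizer $\theta_*$ with $\theta_0$ gives

$$0\le\lambda Q(\theta_*;X)\le F(\theta_0)-F(\theta_*),$$

which proves part 1.

In part 2, compactness gives constants $c_1,c_2>0$ with $Q(\theta_*;X)\ge c_1$ and $\|\nabla Q(\theta_*;X)\|\le c_2$ for all datasets in $\mathcal X$. Stationarity then yields

$$\|\nabla F(\theta_*)\|\le\lambda c_2\le\frac{c_2}{c_1}\big(F(\theta_0)-F(\theta_*)\big).$$

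In part 3, linearity and (8) give

$$\langle\nabla Q(\theta_*;X_k),\theta_*-\theta_0\rangle=\frac1N\sum_{x\in X_k}\big\langle\sigma(f_{\theta_*}(x))-\sigma(f_0(x)),\,f_{\theta_*}(x)-f_0(x)\big\rangle\ge0.$$

Since $\sigma$ is strictly monotone, equality holds only if $f_{\theta_*}=f_0$ on $X_k$. The stationarity hypotheses give $\sum_k\omega_k\nabla Q(\theta_*;X_k)=0$, so equality holds for every $k$. Thus $\nabla Q(\theta_*;X_k)=0$, and hence $\nabla F_k(\theta_*)=0$. ∎
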